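\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short proof of the thresholding theorem for fair learning\\ with non-decomposable performance measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaucher, Schreuder and Chzhen proved that, under demographic parity, a linear-fractional performance measure is maximized by thresholding the optimal fair regression function at the root of an explicit equation. We give a short, self-contained proof. One inequality, based on ranking individuals within their groups, solves every fair cost-sensitive problem, and integrating it solves the fair regression problem. One algebraic identity then treats all the admissible measures at once. The proof uses neither optimal transport nor duality, and it never computes the optimal utility. It also removes the assumption that the group-wise distributions are supported on intervals, and it determines exactly when an optimal classifier exists.
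\end{abstract}

\section{Introduction}

A prediction satisfies demographic parity when it is independent of a sensitive attribute \citep{calders}. To see what this requirement does to a decision rule, one wants an explicit description of the best rule that meets it. Without the constraint the answer is classical: threshold the regression function. This holds for accuracy, for the F-score \citep{zhao}, and for linear-fractional performance measures in general \citep{koyejo}.

The main theorem of \citet[Section~4]{gsc} gives the same answer under demographic parity, in the awareness framework, where predictions may use the sensitive attribute. The function to be thresholded is now the solution $f^*$ of the fair regression problem. Their proof imports the closed form of $f^*$, which \citet{chzhen} and \citet{legouic} had obtained from Wasserstein barycenters. It then evaluates the utility of the candidate classifier, expands the excess score of a competitor, and determines the sign of the leading factor. This takes six lemmas, four of which are proved separately for two families of coefficients.

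Later work covers parts of the statement. \citet{xian} treat fair multi-class classification under the misclassification risk, and \citet{feng} recover the closed form of $f^*$ from a result on general losses. Both use optimal transport. \citet{dellavecchia} rederives the threshold equation by a first-order computation, without a fairness constraint and under a density assumption. There is also a standard reduction from a ratio to a cost-sensitive problem \citep{dinkelbach,parambath,narasimhan}. Its costs involve the unknown optimal utility, so one must still find their sign and eliminate that utility to reach the threshold equation. We know of no proof of the full theorem other than the original one.

\paragraph{Contributions.} We prove the theorem from first principles, in two steps.
\begin{enumerate}
\itemsep0em
\item We solve the fair cost-sensitive problems first, by a single chain of inequalities. The closed form of $f^*$ follows by integration, so it need not be imported (Section~\ref{sec:warm}).
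\item We compare two utilities by cross-multiplying. The difference is a non-negative term plus a remainder that the threshold equation cancels. The computation is the same for both families of coefficients (Section~\ref{sec:lf}).
\end{enumerate}
The theorem is due to \citet{gsc}, and the tools in the first step are classical; we credit them where they are used. What we add is the shorter argument, together with a weaker assumption and a treatment of vanishing denominators.

\section{Problem setup}

Let $(X,S,Y)$ take values in $\mathcal X\times[K]\times\{0,1\}$, where $X$ is the feature, $S$ the sensitive attribute and $Y$ the label. Put $p_s=\Prob(S=s)>0$, $\pi=\Prob(Y=1)$ and $\eta(X,S)=\E[Y\mid X,S]\in[0,1]$. A \emph{score} is a measurable map $f:\mathcal X\times[K]\to[0,1]$, and a \emph{classifier} is a score with values in $\{0,1\}$. We call $f$ \emph{fair} if $f(X,S)$ is independent of $S$. The fair regression problem asks for
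\begin{equation}\label{eq:reg}
f^*\in\argmin\bigl\{\E(Y-f(X,S))^2 : f\text{ is a fair score}\bigr\}.
\end{equation}

\paragraph{Notation.} We write $f,g,\eta$ for the random variables $f(X,S),g(X,S),\eta(X,S)$. Uniqueness of a score or a classifier is understood up to null sets. We set $x_+=\max\{x,0\}$. The distribution and quantile functions of $\eta$ in group $s$ are
\[
F_s(z)=\Prob(\eta\le z\mid S=s),\qquad q_s(u)=\min\{z\in[0,1]:F_s(z)\ge u\},\quad u\in[0,1].
\]

\section{Cost-sensitive risks: a warm-up}\label{sec:warm}

We make one assumption on the distribution.

\begin{assumption}\label{ass}
For each $s\in[K]$, the law of $\eta$ given $S=s$ has no atoms.
\end{assumption}

\citet{gsc} require in addition that these laws be supported on intervals. Define the within-group rank $R$, the averaged quantile function $Q$, and a score $\bar f$ by
\[
R=F_S(\eta),\qquad Q=\sum_{s=1}^K p_s q_s,\qquad \bar f=Q(R).
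\]
We recall the usual properties of the quantile transform. For $u,z\in[0,1]$ we have $q_s(u)\le z$ if and only if $u\le F_s(z)$. Continuity of $F_s$ gives $F_s(q_s(u))=u$, so $q_s$ is strictly increasing and
\[
\Prob(R\ge u\mid S=s)=\Prob(\eta\ge q_s(u)\mid S=s)=1-u.
\]
Thus $R$ is uniform and independent of $S$. It follows that $\bar f$ is fair and has no atoms. Next, $q_S(R)\le\eta$, and given $S=s$ both sides have distribution function $F_s$. Hence $\eta=q_S(R)$ almost surely, and the independence of $R$ and $S$ yields
\begin{equation}\label{eq:cal}
\E[Y\mid R]=\E[q_S(R)\mid R]=\bar f.
\end{equation}

For $\theta\in\R$ and a classifier $g$, put
\[
g_\theta=\ind{\bar f\ge\theta},\qquad h(\theta)=\E(\bar f-\theta)_+,\qquad \Delta_\theta(g)=h(\theta)-\E[(Y-\theta)g].
\]
Each $g_\theta$ is fair. Up to a term not depending on $g$, the quantity $\Delta_\theta(g)$ is the risk that charges $\theta$ for a false positive and $1-\theta$ for a false negative.

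\begin{theorem}[Fair cost-sensitive classification and fair regression]\label{thm:cost}
Under Assumption~\ref{ass}:
\begin{enumerate}
\itemsep0em
\item[(i)] For every $\theta\in\R$ and every fair classifier $g$, we have $\Delta_\theta(g)\ge0$, with equality if and only if $g=g_\theta$ almost surely.
\item[(ii)] The unique solution of \eqref{eq:reg} is $f^*=\bar f$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion.} Part (i) is the cost-sensitive case of the theorem of \citet{gsc}, who also observed that the optimal rule thresholds the rank. Equation~\eqref{eq:cal} is a conditional form of their average stability lemma. Part (ii) is the formula of \citet{chzhen} and \citet{legouic}. To prove (i), we replace a classifier by the threshold rule with the same acceptance rate. This is the Neyman--Pearson exchange argument, used for fair selection by, among others, \citet{liu}. To prove (ii), we write the squared loss as a mixture of cost-sensitive losses \citep{schervish}. The idea of recovering a fair regression function from nested fair classifiers appears in \citet{divol}, in the unawareness framework.

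\begin{proof}[Proof of Theorem~\ref{thm:cost}]
(i) Let $u=\Prob(g=0)$ and $g'=\ind{R\ge u}=\ind{\eta\ge q_S(u)}$. We claim that
\begin{equation}\label{eq:chain}
\E[(Y-\theta)g]\;\le\;\E[(Y-\theta)g']\;=\;\E[(\bar f-\theta)g']\;\le\;\E(\bar f-\theta)_+.
\end{equation}
Both $g$ and $g'$ accept a fraction $1-u$ of every group, so $\E[g'-g\mid S]=0$. Therefore
\[
\E[(Y-\theta)(g'-g)]=\E[(\eta-q_S(u))(g'-g)]=\E\bigl[|\eta-q_S(u)|\,\ind{g\ne g'}\bigr],
\]
which gives the first inequality. The equality in \eqref{eq:chain} follows from \eqref{eq:cal}, and the last inequality holds pointwise. Since $\eta\ne q_S(u)$ and $\bar f\ne\theta$ almost surely, equality throughout forces $g=g'=g_\theta$ almost surely. Conversely, $\Delta_\theta(g_\theta)=0$ by \eqref{eq:cal}.

(ii) Every score satisfies $(Y-f)^2=Y^2-2\int_0^1(Y-\theta)\ind{f\ge\theta}\,d\theta$. By Fubini's theorem,
\[
\E(Y-f)^2-\E(Y-\bar f)^2=2\int_0^1\Delta_\theta\bigl(\ind{f\ge\theta}\bigr)\,d\theta.
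\]
If $f$ is fair, so is each $\ind{f\ge\theta}$, and the integrand is non-negative by (i). If the integral vanishes, (i) also gives $\E|f-\bar f|=\int_0^1\Prob(\ind{f\ge\theta}\ne g_\theta)\,d\theta=0$.
\end{proof}

\section{Non-decomposable performance measures}\label{sec:lf}

Fix real coefficients $(n_0,n_1,n_2)$ and $(d_0,d_1,d_2)$, which may depend on the distribution of $(X,S,Y)$. The linear-fractional utility of a classifier is
\[
\mathrm U(g)=\frac{N(g)}{D(g)},\qquad
\begin{aligned}
N(g)&=n_0+n_1\E[Yg]+n_2\E[g],\\
D(g)&=d_0+d_1\E[Yg]+d_2\E[g].
\end{aligned}
\]
The problem is to
\begin{equation}\label{eq:prob}
\text{maximize }\mathrm U(g)\text{ over the fair classifiers }g\text{ with }D(g)\ne0.
\end{equation}
Introduce the three minors
\[
a=d_2n_1-n_2d_1,\qquad b=d_0n_1-n_0d_1,\qquad c=n_0d_2-d_0n_2.
\]
In this notation, \citet{gsc} assume that
\begin{equation}\tag{D}\label{eq:D}
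\min\{d_0,\ d_0+d_2,\ d_0+d_1+d_2\}\ge0
\end{equation}
and that one of the following holds:
\[
\text{(C1)}\quad a>0,\ \ -c/a\le\pi,\ \ b\ge c_+;
\qquad\qquad
\text{(C2)}\quad a=0,\ \ b>0,\ \ c/b\in[0,1].
\]
These are exactly the cases $a>0$ and $a=0$ of the single condition
\begin{equation}\tag{C}\label{eq:C}
a\ge0,\qquad b\ge0,\qquad a+b>0,\qquad -a\pi\le c\le b.
\end{equation}

\begin{theorem}[Optimal fair classifier for linear-fractional measures]\label{thm:main}
Suppose that Assumption~\ref{ass} and conditions \eqref{eq:D} and \eqref{eq:C} hold. Then the equation
\begin{equation}\label{eq:thr}
a\,\E(f^*-\theta)_+=b\theta-c
\end{equation}
has a root $\theta^*\in[0,1]$. Let $g^*=\ind{f^*\ge\theta^*}$.
\begin{enumerate}
\itemsep0em
\item[(i)] If $D(g^*)\ne0$, then $g^*$ is the unique solution of \eqref{eq:prob}, and $\theta^*$ is the only real root of \eqref{eq:thr}.
\item[(ii)] If $D(g^*)=0$, then \eqref{eq:prob} has no solution.
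\end{enumerate}
\end{theorem}

Under (C1), dividing \eqref{eq:thr} by $a$ gives the fixed-point equation of \citet{gsc}. Under (C2), it gives their explicit threshold $\theta^*=c/b$. Part (i) is therefore their theorem, whose statement takes for granted that $\mathrm U(g^*)$ is defined. This is automatic when \eqref{eq:D} is strict, but it can fail otherwise. For example, precision, $\E[Yg]/\E[g]$, has $(a,b,c)=(1,0,0)$ and meets all the hypotheses, yet \eqref{eq:thr} forces $g^*=0$ almost surely. Part (ii), proved in Appendix~\ref{app}, shows that in such cases there is no maximizer to describe.

The proof rests on the following identity. Write
\[
\psi(\theta)=a\,h(\theta)-b\theta+c,\qquad r_\theta=\E[g_\theta].
\]
Since $f^*=\bar f$, equation \eqref{eq:thr} reads $\psi(\theta)=0$, and $g^*=g_{\theta^*}$.

\begin{lemma}[Cross-multiplication]\label{lem}
Under Assumption~\ref{ass}, for every $\theta\in\R$ and every classifier $g$,
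\begin{equation}\label{eq:id}
N(g_\theta)D(g)-N(g)D(g_\theta)=(b+a r_\theta)\,\Delta_\theta(g)+\psi(\theta)\,(\E[g]-r_\theta).
\end{equation}
\end{lemma}

\begin{proof}
Put $r=\E[g]$, $t=\E[Yg]$ and $t_\theta=\E[Yg_\theta]$. The left side expands to
\[
a\,(t_\theta r-t r_\theta)+b\,(t_\theta-t)+c\,(r-r_\theta).
\]
We have $t=h(\theta)+\theta r-\Delta_\theta(g)$ by definition, and $t_\theta=h(\theta)+\theta r_\theta$ because $\Delta_\theta(g_\theta)=0$. Hence
\[
t_\theta r-t r_\theta=r_\theta\Delta_\theta(g)+h(\theta)(r-r_\theta),\qquad
t_\theta-t=\Delta_\theta(g)-\theta(r-r_\theta).
\]
Substituting these gives \eqref{eq:id}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, except part (ii)]
\emph{Existence of the root.} We have $h(0)=\pi$ by \eqref{eq:cal}, and $h(1)=0$. By \eqref{eq:C}, the continuous function $\psi$ is non-increasing and $\psi(0)=a\pi+c\ge0\ge c-b=\psi(1)$. So it has a root $\theta^*\in[0,1]$.

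\emph{Optimality.} For every classifier, $D(g)=\E[d_0+(d_1Y+d_2)g]$ is an average of the three numbers in \eqref{eq:D}, so it is non-negative. Suppose that $D(g^*)\ne0$, and put $\kappa=b+a r_{\theta^*}\ge0$. For every fair $g$ with $D(g)\ne0$, Lemma~\ref{lem} and Theorem~\ref{thm:cost}(i) give
\begin{equation}\label{eq:excess}
\mathrm U(g^*)-\mathrm U(g)=\frac{\kappa\,\Delta_{\theta^*}(g)}{D(g^*)\,D(g)}\ \ge\ 0.
\end{equation}

\emph{Uniqueness.} If $\kappa=0$, then $b=0$, $a>0$ and $r_{\theta^*}=0$, whence $h(\theta^*)=0$ and $c=0$. The identity $a d_0=b d_2+c d_1$ then gives $D(g^*)=d_0=0$, a contradiction. So $\kappa>0$, and equality in \eqref{eq:excess} forces $g=g^*$ almost surely. Finally, $h'(\theta)=-r_\theta$ because $\bar f$ has no atoms. The non-increasing function $\psi$ thus has slope $-\kappa<0$ at $\theta^*$, and it has no other root.
\end{proof}

\begin{remark}[Excess score]
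Proving optimality through an exact formula for the excess score is the strategy of \citet{chzhenF} and \citet{gsc}, and \eqref{eq:excess} recovers the formula of the latter. Indeed, $\kappa/D(g^*)=n_1-d_1\mathrm U(g^*)$. If moreover $\theta^*=Q(u^*)$ for some $u^*$, then $g^*=\ind{\eta\ge q_S(u^*)}$ and $\theta^*\E[g]=\E[q_S(u^*)g]$ for every fair $g$. Hence $\Delta_{\theta^*}(g)=\E[|\eta-q_S(u^*)|\ind{g\ne g^*}]$. Our proof never needs such a $u^*$, which is why gaps in the supports cause no difficulty.
\end{remark}

\begin{remark}[Geometric reading]
Represent a classifier by the point $(r,t)=(\E[g],\E[Yg])$. By Theorem~\ref{thm:cost}(i), the line $t=h(\theta)+\theta r$ supports the set of fair classifiers at $g_\theta$. When $a>0$, all level lines of $\mathrm U$ pass through the point $(-b/a,-c/a)$, where $N$ and $D$ both vanish; compare the ROC isometrics of \citet{flach}. Equation~\eqref{eq:thr} says that the supporting line passes through this point too.
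\end{remark}

\paragraph{Examples.} Table~\ref{tab} lists the five measures tabulated by \citet{gsc}. Assumption~\ref{ass} implies $0<\pi<1$, so each of them satisfies \eqref{eq:C} and the strict form of \eqref{eq:D}. The first row is their theorem on the misclassification risk, which states that $\ind{f^*\ge1/2}$ is the most accurate fair classifier.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Measure & $(n_0,n_1,n_2)$ & $(d_0,d_1,d_2)$ & Equation \eqref{eq:thr}\\
\midrule
Accuracy & $(1-\pi,\,2,\,-1)$ & $(1,\,0,\,0)$ & $\theta=1/2$\\
$\mathrm F_\beta$-score, $\beta>0$ & $(0,\,1+\beta^2,\,0)$ & $(\beta^2\pi,\,0,\,1)$ & $h(\theta)=\beta^2\pi\theta$\\
Jaccard & $(0,\,1,\,0)$ & $(\pi,\,-1,\,1)$ & $h(\theta)=\pi\theta$\\
AM measure & $\bigl(\frac12,\,\frac1{2\pi(1-\pi)},\,-\frac1{2(1-\pi)}\bigr)$ & $(1,\,0,\,0)$ & $\theta=\pi$\\
Recall & $(0,\,1,\,0)$ & $(\pi,\,0,\,0)$ & $\theta=0$\\
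\bottomrule
\end{tabular}
\caption{The level at which $f^*$ is thresholded, for common measures.}
\label{tab}
\end{table}

\section{Conclusion}

The thresholding theorem follows from the chain \eqref{eq:chain} and the identity \eqref{eq:id}. The chain is the only place where the fairness of a competitor is used, and it also yields the optimal fair regression function. The identity accounts for the threshold equation and for the sign conditions on the coefficients. The argument needs the within-group rank to be available at prediction time, so it does not address the unawareness framework.

\appendix
\section{An auxiliary result: vanishing denominators}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
First, every classifier with $0<\E[g]<1$ has $D(g)>0$. Indeed, $0<\eta<1$ almost surely, so the events $\{g=0\}$, $\{g=1,Y=0\}$ and $\{g=1,Y=1\}$ have positive probability. These probabilities are the weights in $D(g)$ of the three non-negative numbers in \eqref{eq:D}, which are not all zero because $a+b>0$.

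Now suppose that $D(g^*)=0$, so that $r_{\theta^*}\in\{0,1\}$. Let $g$ be fair with $D(g)\ne0$. Then $\E[g]\ne r_{\theta^*}$, since otherwise $g=g^*$ almost surely. As $\bar f$ has no atoms, we can choose $\theta$ with $r_\theta$ strictly between $r_{\theta^*}$ and $\E[g]$. For this $\theta$, the numbers $D(g_\theta)$, $b+a r_\theta$ and $\Delta_\theta(g)$ are all positive. If $r_{\theta^*}<r_\theta<\E[g]$, then $\theta<\theta^*$ and $\psi(\theta)\ge0$. If $\E[g]<r_\theta<r_{\theta^*}$, then $\theta>\theta^*$ and $\psi(\theta)\le0$. In both cases the right side of \eqref{eq:id} is positive, so $\mathrm U(g_\theta)>\mathrm U(g)$. Hence no $g$ solves \eqref{eq:prob}.
\end{proof}

\end{document}
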